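# The Generalized Rank in Global Optimization Is Not Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonconvex program has Tuy's Generalized Rank $k$ Property when its objective factors through $k$ possibly nonlinear outcomes, so that it can be minimized by a search in dimension $k$. We ask whether this structure can be recognized, when the subproblems are required to be convex and no auxiliary variables are allowed. For every $k\ge 6$ we prove that no algorithm distinguishes polynomials of generalized rank at most $k$ on a cube from polynomials of generalized rank at least $2k-3$. Hence the rank cannot be approximated within any factor less than 2. For every $k\ge 15$ the property is undecidable even for cubic polynomials on polytopes. The proofs relate the rank to a topological invariant. They also give, for infinitely many $n$, polynomials in $n$ variables of rank greater than $n/3$ whose Hessian has at most one negative eigenvalue at every feasible point.

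**Key words.** Complementary convex structure, Generalized Rank $k$ Property, undecidability, global optimization.

## 1. Introduction

Many nonconvex programs
$$\text{minimize } f(x)\quad\text{subject to}\quad x\in G \tag{1}$$
can be solved globally because their nonconvexity has few dimensions. Tuy [1] gave this observation a general form. Suppose that $f=\psi\circ\varphi$, where $\varphi$ takes values in $R^k$, $\psi$ is quasiconcave, and the combinations of components of $\varphi$ that arise in linearizing $\psi$ are convex. Improving an incumbent is then a containment problem in $R^k$, which can be treated by a sequence of convex programs. This is the *Generalized Rank $k$ Property*. It covers multiplicative, location and max-min problems, and it belongs to the theory of low rank nonconvex structures [2]. Important special cases admit approximation schemes for fixed $k$ [3, 4].

These methods take the representation as input, and their cost grows quickly with $k$. Tuy points out that the structure may be hidden and has to be uncovered by the user. Call the least possible $k$ the *generalized rank* $\operatorname{gr}(f)$. What determines this number, and can a machine find it? Three examples show what is involved. Their claims are proved in Sections 3 and 5.

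EXAMPLE 1. Let $f=s+y^TAy$ on a cube, where $A$ is symmetric and nonsingular with $q$ negative eigenvalues. Then $\operatorname{gr}(f)=q+1$.

EXAMPLE 2. Let $v(z)$, $-1\le z\le1$, be a polynomial curve through all the coordinate vectors of $R^d$, and let
$$f=s-z^2+\tfrac12|y|^2-\langle v(z),y\rangle^2\quad\text{on } [-1,1]^{d+2}. \tag{2}$$
To write $f$ as a convex function plus a function of linear forms, one needs at least $d/2$ forms. Yet $\operatorname{gr}(f)=3$. Nonlinear outcomes can thus reveal a structure that linear algebra misses.

EXAMPLE 3. Let $z$ range over a suitable polytope of symmetric $d\times d$ matrices and $y$ over a cube. For large $\kappa$, the cubic
$$f=\kappa|z|^2+\tfrac45|y|^2-y^Tzy \tag{3}$$
has rank at most 2 near every feasible point. Yet $\operatorname{gr}(f)\ge d$. The obstruction is the Borsuk–Ulam theorem.

Our main result (Theorem 2) is that the generalized rank of a polynomial on a cube cannot be computed, or even approximated within a factor less than 2. The polynomials used there have unbounded degree. A second construction (Theorem 3) shows that, for each $k\ge15$, the exact question is undecidable for cubics on polytopes. All these programs can be solved exactly by Tarski's decision procedure [5]. Determining the rank of such a program is therefore strictly harder than solving it.

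The case $k=1$ is essentially the classical problem of convexifying a function by a monotone transformation (see Kannai [6]). Ekeland and Nirenberg [7] treat a related local problem for several convex functions. Deciding convexity of a polynomial is NP-hard [8], even for cubics on a box [9]. Pirani [10] studies the least rank of the quadratic term in a d.c. decomposition, and bounds it from below by the pointwise and joint inertia of the Hessians. For polynomial data, both convexity and this quadratic rank are decidable by Tarski's procedure.

Undecidability of topological origin is known for the extension of maps [11], for robust solvability of equations [12] and for immersions [13]. In Theorem 3 we borrow from [11, 13] the encoding of quadratic equations by cup products, and from Manin and Weinberger [13] the use of an Euler class as the unknown. Bundles of eigenspaces of quadratic forms are used for another purpose in [14]. We know of no earlier work on computing the generalized rank.

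Section 2 gives a necessary condition and a sufficient condition for rank $k$. Section 3 describes problems for which the two conditions meet. Undecidability is proved in Section 4, and Section 5 compares the rank with the inertia of the Hessian. The Appendix explains why auxiliary variables are excluded.

## 2. Generalized Rank and Descent Pairs

Throughout, $G\subset R^n$ is a convex body, that is, a compact convex set with interior points. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

DEFINITION 1. A *rank $k$ representation* of $f$ on $G$ consists of a continuous map $\varphi:G\to R^p$, a continuous quasiconcave function $\psi$ on a closed convex set $T\supset\varphi(G)$, and a cone $K=\{t:Mt\le0\}$ with $\operatorname{rank}M\le k$, such that:

(i) $f=\psi\circ\varphi$ on $G$;

(ii) $t^0+K\subset\{t\in T:\psi(t)\ge\psi(t^0)\}$ for every $t^0\in\varphi(G)$;

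(iii) the components $c_i$ of $-M\varphi$ are convex on $G$.

The least such $k$ is $\operatorname{gr}(f)$. If there is none, $\operatorname{gr}(f)=\infty$.

REMARK 1. This is the class $(Q)$ of [1, Section 5]. In place of (iii), Definition 2 of [1] asks informally that an efficient algorithm be known for the subproblems. Condition (iii) is the form this requirement takes in the applications there. In [1] the map $\varphi$ is defined on a neighbourhood of $G$. The representations we construct are defined on all of $R^n$, so our results hold under either convention.

Conditions (i) and (ii) imply, for $x,x'\in G$,
$$f(x')<f(x)\ \Longrightarrow\ c_i(x')<c_i(x)\ \text{ for some } i, \tag{4}$$
since otherwise $\varphi(x')\in\varphi(x)+K$. Our lower bounds use only (4), (iii) and the rank of $M$. They need neither smoothness nor the quasiconcavity of $\psi$.

Let $x\in\operatorname{int}G$ and $|\xi|=1$. We call $(x,\xi)$ a *descent pair* of $f$ if $f(x+t\xi)<f(x)$ for some $t$ with $x+t\xi\in\operatorname{int}G$. The step $t$ may have either sign and need not be small.

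PROPOSITION 1. *Let $\Sigma$ be a compact set of descent pairs of $f$. If $\operatorname{gr}(f)\le k$, there is a continuous $k\times n$ matrix function $J$, defined at the points $x$ occurring in $\Sigma$, such that $J(x)\xi\ne0$ for all $(x,\xi)\in\Sigma$.*

*Proof.* Let $(x,\xi)\in\Sigma$. By (4) there are $i$ and $t$ with $x+t\xi\in\operatorname{int}G$ and $c_i(x+t\xi)<c_i(x)$. The same $i$ and $t$ serve on a compact neighbourhood of $(x,\xi)$ in $\Sigma$. Finitely many such neighbourhoods cover $\Sigma$.

Convolve every $c_i$ with one smooth probability density supported in the ball of radius $r$ about 0. The resulting functions $\tilde c_i$ are smooth and convex on the convex set of points at distance more than $r$ from the complement of $G$. As $r\to0$ they converge to $c_i$ uniformly on compact subsets of $\operatorname{int}G$. For small $r$ all the strict inequalities survive, and so
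$$t\,\langle\nabla\tilde c_i(x),\xi\rangle\le\tilde c_i(x+t\xi)-\tilde c_i(x)<0 .$$

Since $\operatorname{rank}M\le k$, the linear span of the $c_i$ is generated by $k$ functions $b_1,\dots,b_k$. Let $J$ be the Jacobian of $(\tilde b_1,\dots,\tilde b_k)$. Convolution is linear, so each $\nabla\tilde c_i(x)$ is a combination of the rows of $J(x)$. Hence $J(x)\xi\neq0$. ∎

The sufficient condition combines Finsler's lemma with the usual addition of a large quadratic term.

PROPOSITION 2. *Let $z\in R^N$ and $y\in R^d$ be disjoint groups of coordinates of $x$. Let $f(x)=f_0(x)+h(z,y)$, with $f_0$ convex on $R^n$ and $h$ of class $C^2$ on $R^{N+d}$. Suppose that $B(z)$ is a continuous $m\times d$ matrix function and that $\nabla_y^2h(z,y)$ is positive definite on $\ker B(z)$ for all $x\in G$. Then $f$ has a rank $N+m+1$ representation with $\psi$ concave. If $f$ is a polynomial, $\varphi$ can be taken polynomial.*

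*Proof.* On the compact set where $x\in G$, $|\eta|=1$ and $\eta^T\nabla_y^2h\,\eta\le0$, the number $|B(z)\eta|$ is bounded away from zero. Hence $\nabla^2_yh+2\lambda B^TB$ is positive definite throughout $G$ for some $\lambda>0$. This remains true after a small uniform change of $B$, so we may assume that $B$ is polynomial.

Put $u=B(z)y$ and choose $\rho>0$ with $|u_i|\le\rho$ on $G$. For each $w\in\{-1,1\}^m$ consider
$$h+\lambda|u|^2-2\lambda\rho\langle w,u\rangle+a|z|^2 . \tag{5}$$
Since $u$ is linear in $y$, the Hessian of (5) with respect to $y$ is $\nabla^2_yh+2\lambda B^TB$. By compactness, a sufficiently large $a>0$ makes all the functions (5) convex on $G$.

Let $H(t)=t^2$ for $|t|\le\rho$ and $H(t)=2\rho|t|-\rho^2$ otherwise. This function is convex and $2\rho$-Lipschitz. Define
$$\varphi(x)=\big(f(x)+\lambda|u|^2+a|z|^2,\ z,\ u\big),\qquad \psi(\tau,z,u)=\tau-a|z|^2-\lambda\sum_iH(u_i),$$
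$$K=\{(\tau,z,u):\ z=0,\ \ \tau\ge2\lambda\rho\langle w,u\rangle\ \text{ for all } w\in\{-1,1\}^m\},$$
and $T=R^{N+m+1}$. Condition (i) is clear, and (ii) follows from the Lipschitz bound. The $c_i$ are the functions $\pm z_j$ and the sums of $f_0$ with the functions (5). This gives (iii). ∎

The constant $a$ absorbs any variation of $B$. Thus only the existence of a continuous $B$ matters, however complicated it is. This is how topology enters.

## 3. How to Determine the Generalized Rank

In this section $x=(s,z,y)$, $Z\subset R^N$ is a convex body, and
$$G=[-1,1]\times Z\times[-1,1]^d,\qquad f(s,z,y)=s-|z|^2+g(z,y). \tag{6}$$

DEFINITION 2. A *direction field* over a convex body $Z'\subset R^N$ is a closed set $\mathcal N\subset Z'\times S^{d-1}$ invariant under $(z,\eta)\mapsto(z,-\eta)$. We denote by $e(\mathcal N)$ the least $m\ge0$ for which some continuous $m\times d$ matrix function $B$ on $Z'$ satisfies $B(z)\eta\ne0$ for all $(z,\eta)\in\mathcal N$.

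For a field $\mathcal N$ over $Z'\subset\operatorname{int}Z$, let $\Sigma(\mathcal N)$ consist of the pairs $(x,\xi)$ with
$$x=(0,z,0),\quad z\in Z',\qquad \xi=(\sigma,\zeta,\eta),\quad|\xi|=1,$$
such that $\eta=0$ or $(z,\eta/|\eta|)\in\mathcal N$. This set is compact.

PROPOSITION 3. (a) *If $\Sigma(\mathcal N)$ consists of descent pairs of a function $\tilde f$ on $G$, then $\operatorname{gr}(\tilde f)\ge N+1+e(\mathcal N)$.*

(b) *Suppose that $g(z,0)=0$ for all $z$. Suppose also that, for each $(z,\eta)\in\mathcal N$, we have $g(z,t\eta)<0$ for some $|t|<1$, and $g(z',t\eta)\le0$ for all $(z',t)$ near $(z,0)$. Then $\Sigma(\mathcal N)$ consists of descent pairs of the function $f$ in* (6).

*Proof.* (a) Let $\operatorname{gr}(\tilde f)=k<\infty$ and take $J$ from Proposition 1. Write $J(0,z,0)=[J_1(z)\ \ J_2(z)]$, where $J_1$ acts on $(\sigma,\zeta)$ and $J_2$ on $\eta$. The directions with $\eta=0$ show that $J_1(z)$ is injective.

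The orthogonal complements of the ranges of $J_1(z)$ therefore form a vector bundle of rank $k-N-1$ over $Z'$. It is trivial because $Z'$ is convex [15]. Let the columns of $U(z)$ be a continuous basis of it, and put $B=U^TJ_2$. If $B(z)\eta=0$ and $|\eta|=1$, then $J_2\eta$ lies in the range of $J_1$. So $J$ annihilates some vector $(\sigma,\zeta,\eta)$, and $(z,\eta)\notin\mathcal N$. Thus $e(\mathcal N)\le k-N-1$.

(b) If $(\sigma,\zeta)=0$, use the step $t$ with $g(z,t\eta)<0$. Otherwise, for small $|t|$,
$$f(x+t\xi)-f(x)\le t(\sigma-2\langle z,\zeta\rangle)-t^2|\zeta|^2 ,$$
which is negative for a suitable sign of $t$. ∎

For a continuous symmetric matrix function $A$ on $Z$, write $e(A)$ for the invariant of the field $\{(z,\eta):\eta^TA(z)\eta\le0\}$. It is the least number of rows of a continuous $B$ such that $A(z)$ is positive definite on $\ker B(z)$ for all $z\in Z$.

THEOREM 1. *Let $g=y^TA(z)y$ in* (6), *with $A$ symmetric and of class $C^2$ on $R^N$. For every $\varepsilon>0$,*
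$$N+1+e(A+\varepsilon I)\ \le\ \operatorname{gr}(f)\ \le\ N+1+e(A).$$
*In particular, if $A$ is replaced by $A+\mu I$, then $\operatorname{gr}(f)=N+1+e(A+\mu I)$ for all but at most $d$ real numbers $\mu$.*

*Proof.* The upper bound is Proposition 2. For the lower bound, choose a homothety $\vartheta$ of $Z$ onto a body $Z'\subset\operatorname{int}Z$ with $\|A(\vartheta z)-A(z)\|<\varepsilon$ on $Z$. The field
$$\mathcal N=\{(\vartheta z,\eta):\eta^T(A(z)+\varepsilon I)\eta\le0\}$$
has $e(\mathcal N)=e(A+\varepsilon I)$. Also $\eta^TA(z')\eta<0$ for all $(z',\eta)\in\mathcal N$, so Proposition 3 applies. Finally, $e(A+\mu I)$ is nonincreasing in $\mu$ and takes values in $\{0,\dots,d\}$. It has at most $d$ jumps. ∎

The case $N=0$ is Example 1. When $g$ is not required to be quadratic in $y$, the directions of descent and the directions of convexity can be prescribed almost freely.

PROPOSITION 4. *Let $\mathcal N$ be a direction field over $Z'\subset\operatorname{int}Z$, and let $\mathcal P$ be a direction field over $Z$ disjoint from $\mathcal N$. There are a polynomial $g$ with rational coefficients and a rational $\delta>0$ such that, with $f$ as in* (6):

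(U) *$\eta^T\nabla_y^2g(z,y)\eta>0$ for all $(z,\eta)\in\mathcal P$ and $y\in[-1,1]^d$;*

(L) *for each $(x,\xi)\in\Sigma(\mathcal N)$ there is $t$ with $x+t\xi\in\operatorname{int}G$ and $f(x+t\xi)<f(x)-2\delta$.*

*Proof.* *Step 1: one direction.* Let $(z^0,a)\in\mathcal N$. The closed set $\mathcal P$ omits $(z^0,\pm a)$. So there are an open neighbourhood $U$ of $z^0$ and a number $c\in(0,1)$ such that
$$Q(y)=c^2|y|^2-\langle a,y\rangle^2$$
is positive at $\eta$ whenever $(z,\eta)\in\mathcal P$ and $z\in U$. Define the continuous function
$$F(y)=\begin{cases}Q(y),&\langle a,y\rangle\ge0,\\ \max\{Q(y),0\},&\langle a,y\rangle\le0.\end{cases}$$

Consider a line whose direction $\eta$ has $Q(\eta)>0$. On it $Q$ is convex, so the set where $Q<0$ is an interval. On this interval $\langle a,y\rangle$ does not vanish and hence has constant sign. The restriction of $F$ to the line is therefore either $Q$ or $\max\{Q,0\}$. In both cases it is convex.

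Moreover, $F$ vanishes near $-a$ and is negative near $a$. Thus $F(y-a)$ vanishes near $y=0$ and is negative at $y=2\eta$ for $\eta$ near $a$.

*Step 2: superposition.* By compactness, $\mathcal N$ is a finite union of compact sets $\mathcal N_j$ with the following data. There are functions $F_j(y)$ of the form $F(y-a)$, and smooth functions $\chi_j(z)\ge0$ supported in the corresponding sets $U$, such that $\chi_j(z)F_j(2\eta)<0$ on $\mathcal N_j$. All the $F_j$ vanish on a ball $|y|\le\rho$ with $0<\rho\le1$.

Choose numbers $0<\tau_j\le1/4$ with $2\tau_j\le\rho\tau_{j+1}$, and put
$$g_0(z,y)=\sum_jM_j\,\chi_j(z)\,F_j(y/\tau_j).$$
At $y=2\tau_j\eta$ the terms after the $j$th vanish. Choose $M_1,M_2,\dots>0$ in turn, so large that the $j$th term outweighs the earlier ones at these points for all $(z,\eta)\in\mathcal N_j$. Then $g_0(z,2\tau_j\eta)<0$ on $\mathcal N_j$.

Since $g_0$ vanishes near $y=0$, Proposition 3(b) applies to it. By compactness of $\Sigma(\mathcal N)$, (L) holds for $g_0$ with some $\delta>0$. By Step 1, $g_0(z,\cdot)$ is convex on every line of direction $\eta$ when $(z,\eta)\in\mathcal P$.

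*Step 3: smoothing.* Convolve $g_0$ in $y$ with a narrow smooth density and add a small positive multiple of $|y|^2$. The result is smooth, satisfies (U), and is uniformly close to $g_0$ on $Z\times[-1,1]^d$. Approximate it there in the $C^2$ norm by a rational polynomial. If the errors are small enough, (U) holds and (L) holds with a smaller $\delta$. ∎

## 4. Undecidability and Related Issues

### (I) THE MAIN THEOREM

THEOREM 2. *For each integer $k\ge6$ there is an $n$ such that no algorithm, given a polynomial $f$ in $n$ variables with rational coefficients, distinguishes the following two cases on $G=[-1,1]^n$:*

(a) *$f$ has a rank $k$ representation with $\varphi$ polynomial and $\psi$ concave;*

(b) *every function $\tilde f$ with $|\tilde f-f|\le1$ on $G$ has $\operatorname{gr}(\tilde f)\ge2k-3$.*

CONSEQUENCE. Let $1\le c<2$. No algorithm computes, for every rational polynomial on a cube, a number between $\operatorname{gr}(f)$ and $c\operatorname{gr}(f)$. Indeed, such an algorithm would separate (a) from (b) as soon as $ck<2k-3$.

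We use the Novikov–Boone theorem: some finitely presented group has an unsolvable word problem [16]. Triangulating its presentation complex gives a finite two-dimensional simplicial complex $\Pi$ such that *no algorithm decides whether a closed edge path in $\Pi$ is contractible*. We place $\Pi$ in $R^5$ with rational vertices.

Put $m=k-3\ge3$. For $p\in R^5$ let $v(p)\in R^D$ be the vector of all monomials in $p$ of degree at most $2m-1$. By polynomial interpolation, any $2m$ distinct points have linearly independent vectors $v(p)$. Identify $R^d$, where $d=mD$, with the space of $m\times D$ matrices $\eta$, and put
$$L_p=\{\eta:\eta\,v(p)=0\}.$$
Each $L_p$ has codimension $m$. The next proposition says that a subspace of almost twice this codimension cannot spread over several of them.

PROPOSITION 5. *If a subspace $W\subset R^d$ of codimension $2m-1$ is contained in $\bigcup_{p\in\Pi}L_p$, then $W\subset L_p$ for exactly one $p\in\Pi$.*

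*Proof.* Write $Wv(p)=\{\eta v(p):\eta\in W\}$. For distinct $p_1,\dots,p_j$ with $j\le2m$, the map $\eta\mapsto(\eta v(p_1),\dots,\eta v(p_j))$ sends $R^d$ onto $R^{jm}$. The image of $W$ has codimension at most $2m-1$, so
$$\sum_{i=1}^j\big(m-\dim Wv(p_i)\big)\le2m-1. \tag{7}$$
Hence $W\subset L_p$ for at most one $p$.

Call $p$ *special* if $Wv(p)\ne R^m$. By (7) there are fewer than $2m$ special points. The pairs $(p,\eta)$ with $p\in\Pi$ not special and $\eta\in W\cap L_p$ form a semialgebraic set of dimension at most $2+\dim W-m<\dim W$. Its projection to $W$ has measure zero. So the finitely many subspaces $W\cap L_p$ with $p\in\Pi$ special cover almost all of $W$. One of them must equal $W$. ∎

*Proof of Theorem 2.* *Step 1: a fixed tolerance.* Let $\mathcal G$ be the compact space of all subspaces of $R^d$ of codimension $2m-1$. Put $\nu(\eta)=\min_{p\in\Pi}|\eta v(p)|$, and let $\mathcal W\subset\mathcal G$ be the closed set of subspaces on which $\nu$ vanishes.

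Proposition 5 defines a map $\pi:\mathcal W\to\Pi$ by $W\subset L_{\pi(W)}$. Its graph is closed, so it is continuous. Since $\Pi$ is a neighbourhood retract of $R^5$, Tietze's theorem extends it to a continuous map $\pi:\mathcal U\to\Pi$ on an open neighbourhood $\mathcal U$ of $\mathcal W$.

Fix $\rho>0$ such that two loops in $\Pi$ at uniform distance less than $\rho$ are homotopic. There is a rational $\theta>0$ such that, for $W\in\mathcal G$ and $p\in\Pi$,
$$\nu(\eta)<\theta\ \text{ for all unit }\eta\in W\quad\Longrightarrow\quad W\in\mathcal U, \tag{8}$$
$$|\eta v(p)|<\theta\ \text{ for all unit }\eta\in W\quad\Longrightarrow\quad|\pi(W)-p|<\rho. \tag{9}$$
Indeed, counterexamples to (8) with $\theta\to0$ would accumulate at a point of $\mathcal W\setminus\mathcal U$. Counterexamples to (9) would accumulate at a pair with $W\subset L_p$ and $\pi(W)\ne p$. The number $\theta$ depends only on $\Pi$ and $m$, so it is a constant of the reduction.

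*Step 2: the polynomial.* Let $Z=[-1,1]^2$ and $Z'=[-\frac12,\frac12]^2$. Parametrize the given edge path as a rational piecewise linear loop $\omega:\partial Z'\to\Pi$. Extend $\omega$ to $Z\setminus\{0\}$ so that it is constant on rays from the origin. With $\eta$ ranging over unit vectors, define
$$\mathcal N=\{(z,\eta):z\in Z',\ \nu(\eta)\ge\theta\}\ \cup\ \{(z,\eta):z\in\partial Z',\ |\eta v(\omega(z))|\ge\theta\},$$
$$\mathcal P=\{(z,\eta):|z|_\infty\le\tfrac14,\ \nu(\eta)=0\}\ \cup\ \{(z,\eta):\tfrac14\le|z|_\infty\le1,\ \eta\in L_{\omega(z)}\}.$$

These are disjoint direction fields, and they are semialgebraic with rational data. For given $g$ and $\delta$, conditions (U) and (L) are therefore decidable by Tarski's procedure. Enumerate all rational polynomials $g$ and rationals $\delta>0$ until both hold. The search ends by Proposition 4. Output
$$f=\delta^{-1}\big(s-|z|^2+g(z,y)\big),$$
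a polynomial in $n=d+3$ variables.

*Step 3: if $\omega$ is contractible, then* (a) *holds.* There is a continuous map $p:Z\to\Pi$ equal to $\omega$ for $|z|_\infty\ge1/4$. Put $B(z)\eta=\eta\,v(p(z))$. This matrix has $m$ rows, and $(z,\eta)\in\mathcal P$ for every unit vector $\eta$ in its kernel. By (U) and Proposition 2, $f$ has a representation of the required kind, of rank $2+m+1=k$.

*Step 4: if $\omega$ is not contractible, then* (b) *holds.* Suppose that $e(\mathcal N)\le2m-1$. Take a continuous $B$ on $Z'$ with $2m-1$ rows and $B(z)\eta\ne0$ on $\mathcal N$. This condition survives small perturbations of $B$. The matrices of rank less than $2m-1$ form a set of codimension $d-2m+2>2$. So, after smoothing $B$ and adding a small generic constant matrix, we may assume that $B$ has full rank throughout $Z'$.

Then $W(z)=\ker B(z)$ is a continuous map $Z'\to\mathcal G$. By (8) it takes values in $\mathcal U$, so $\pi\circ W$ maps the square $Z'$ into $\Pi$. By (9) its boundary loop is homotopic to $\omega$. This makes $\omega$ contractible, a contradiction. Hence $e(\mathcal N)\ge2m$.

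By (L), all pairs in $\Sigma(\mathcal N)$ are descent pairs of every $\tilde f$ with $|\tilde f-f|\le1$. Proposition 3(a) gives $\operatorname{gr}(\tilde f)\ge3+2m=2k-3$.

An algorithm separating (a) from (b) would thus decide contractibility in $\Pi$. ∎

REMARK 2. No computable function of $f$ bounds the degree needed for $\varphi$ in case (a). Otherwise we could use Tarski's procedure to ask whether some polynomial map into $R^k$ of at most that degree has a Jacobian $J$ with $J(x)\xi\ne0$ on $\Sigma(\mathcal N)$. If $\omega$ is contractible, $k$ generators of the span of the $c_i$ give such a map. If it is not, the proof of Proposition 3(a) shows that none exists.

### (II) CUBIC OBJECTIVES

THEOREM 3. *For each fixed $k\ge15$, no algorithm decides whether a given rational cubic polynomial has generalized rank at most $k$ on a given rational polytope.*

For a real vector bundle $E$ over a finite complex $X$, let $m(E)$ be the least $m$ such that $E$ embeds in the trivial bundle $X\times R^m$. Cohomology has integer coefficients. We use standard facts on characteristic classes from [15].

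PROPOSITION 6. *Let $X$ be a finite complex of dimension at most 4 with $H^4(X)$ torsion free. Let $E$ be a complex line bundle over $X$ with Euler class $a$, regarded as a real plane bundle. Then $m(E)\le4$ if and only if some $\alpha\in H^2(X)$ satisfies $\alpha^2=(a-\alpha)^2=0$.*

*Proof.* Suppose that $E\oplus E'$ is trivial of rank 4. Then $E'$ is orientable; let $a'$ be its Euler class. The product formulas for the Euler, Pontryagin and Stiefel–Whitney classes give
$$aa'=0,\qquad a^2+a'^2=0,\qquad a+a'=2\alpha\ \text{ for some }\alpha\in H^2(X).$$
Hence $4\alpha^2=(a+a')^2=0$ and $4(a-\alpha)^2=(a-a')^2=0$. The factor 4 can be cancelled.

Conversely, let $\beta=a-\alpha$ and $\alpha^2=\beta^2=0$. Write $E_\alpha$ for the complex line bundle with Euler class $\alpha$. The bundle $E_\alpha\oplus E_{-\alpha}$ has real rank 4 and Euler class $-\alpha^2=0$. Since $\dim X\le4$, it has a nowhere zero section. The complementary complex line bundle has first Chern class zero, so the sum is trivial as a complex bundle. The same holds for $\beta$.

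Tensoring the first sum with $E_\beta$ gives
$$E_{\alpha+\beta}\oplus E_{\beta-\alpha}\cong E_\beta\oplus E_\beta .$$
As real bundles, $E_\beta$ and its conjugate $E_{-\beta}$ are isomorphic. So the right side is trivial of real rank 4, and it contains $E=E_{\alpha+\beta}$. ∎

*Proof of Theorem 3.* *Step 1: equations.* By Matiyasevich's theorem [17], solvability of polynomial equations in integers is undecidable. With new unknowns for products, the same holds for systems of quadratic equations. Homogenize such a system with an unknown $\alpha_0$, obtaining forms $Q_1,\dots,Q_q$. The system is solvable exactly when these forms have a common integer zero with $\alpha_0=\pm1$.

Add one more unknown $\tau$ and the form $Q_0=\tau(\tau-\alpha_0)$. Let $\alpha$ be the vector of all unknowns and $a$ the unit vector of the coordinate $\tau$. Consider
$$Q_i(\alpha)=Q_i(a-\alpha)=0\qquad(i=0,\dots,q). \tag{10}$$
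For $i\ge1$ the two equations coincide. For $i=0$ their solutions are $(\tau,\alpha_0)=(0,-1)$ and $(1,1)$. Hence integer solvability of (10) is undecidable. We double the forms so that their symmetric matrices are integral.

*Step 2: a bundle.* For a point of the complex projective plane, let $P$ be the orthogonal projection of $R^6=C^3$ onto the corresponding complex line. Fix once and for all:

- a fine triangulation $\Lambda$ of this plane;
- a cocycle on $\Lambda$ representing the Euler class of the tautological bundle;
- a simplexwise affine symmetric matrix function $S_\Lambda$, rational at the vertices, with $\|S_\Lambda-P\|\le1/8$.

We seek a rational triangulation of $[0,1]^9$, a full subcomplex $X$ of dimension at most 4, and a simplicial map $b:X\to\Lambda$. The groups $H^2(X)$ and $H^4(X)$ are to be free, with bases in which $\alpha^2=(Q_i(\alpha))_{i=0}^q$. The pull-back $E$ of the tautological bundle is to have Euler class $a$.

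Such data exist. Attaching 4-cells to a wedge of 2-spheres realizes any integral symmetric matrices as cup products [18]. The result is homotopy equivalent to a finite four-dimensional simplicial complex [19], which embeds in $[0,1]^9$ by general position. The class $a$ is induced by a map into infinite complex projective space, hence by a map into its 4-skeleton $\Lambda$. Triangulate the cube compatibly. Enough barycentric subdivisions make $X$ full and provide a simplicial approximation $b$.

Every candidate can be checked by a finite computation, so enumeration finds one. By Proposition 6, (10) is solvable if and only if $m(E)\le4$.

*Step 3: a matrix function.* Define $\chi=1$ and $S=S_\Lambda\circ b$ at the vertices of $X$, and $\chi=0$, $S=0$ at the other vertices. Extend both affinely over each simplex. Since $X$ is full, dropping the other barycentric coordinates and renormalizing retracts $\{\chi>0\}$ onto $X$. Call this retraction $r$. Then $S=\chi\cdot(S\circ r)$ on this set. Put
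$$A_0(z)=I-2\chi(z)P(b(r(z))),$$
with $A_0=I$ where $\chi=0$. We have $\|A_0-(I-2S)\|\le1/4$.

The functions $1/(1+\langle p,z\rangle)$ with rational $p\ge0$ span a dense subspace of the continuous functions on the cube. Indeed, their derivatives in $p$ at $p=0$ are nonzero multiples of all the monomials. By enumeration we can therefore find rational affine functions $l_j\ge1$ and rational symmetric matrices $C_j$ such that
$$\hat A(z)=\sum_{j=1}^{\ell}C_j/l_j(z)$$
is within $1/8$ of $I-2S$. Thus $\|\hat A-A_0\|\le3/8$.

*Step 4: the cubic.* Choose rational $\lambda_j>0$ such that $D_j=\lambda_jI-C_j$ is positive definite. The function $\gamma=\sum_j\lambda_j/l_j$ is convex on the cube. Using its tangent planes, find a rational piecewise affine convex function $\hat\gamma$ with $\gamma\le\hat\gamma\le\gamma+1/8$. Let
$$Z=\{(z,z_0):z\in[0,1]^9,\ \ \hat\gamma(z)\le z_0\le1+\max\hat\gamma\}\subset R^{10}.$$
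For $y=(y_0,\dots,y_\ell)$ with $y_j\in R^6$, define
$$y^TA(z,z_0)y=z_0|y_0|^2+\sum_{j=1}^\ell\big(l_j(z)\,y_j^TD_jy_j+2y_0^TD_jy_j\big).$$
The matrix $A$ is affine in $(z,z_0)$. So the problem of Theorem 1, with $N=10$, has a cubic objective $f$ and a polytope as feasible set. Completing squares gives
$$y^TAy=y_0^T\big[(z_0-\gamma)I+\hat A\big]y_0+\sum_{j=1}^\ell l_j\,(y_j+y_0/l_j)^TD_j(y_j+y_0/l_j). \tag{11}$$

An embedding of $E$ yields a continuous $m(E)\times6$ matrix $B_0(z)$ on $X$ with kernel $E_z^\perp$. Put $B(z,z_0)y=\chi(z)B_0(r(z))y_0$, and $B=0$ where $\chi=0$. This is continuous. On $\ker B$ we have $y_0^TA_0y_0=|y_0|^2$, so the first term of (11) is at least $\frac58|y_0|^2$. Hence $A$ is positive definite on $\ker B$, and $e(A)\le m(E)$.

Now let $z\in X$ and $z_0=\hat\gamma(z)$. The vectors with $y_0\in E_z$ and $y_j=-y_0/l_j$ form a bundle isomorphic to $E$. On it, (11) gives
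$$y^TAy\le-\tfrac12|y_0|^2\le-\varepsilon|y|^2,\qquad \varepsilon=1/(2\ell+2).$$
Any matrix function admissible for $e(A+\varepsilon I)$ is injective on this bundle. Hence $e(A+\varepsilon I)\ge m(E)$.

Theorem 1 now gives $\operatorname{gr}(f)=11+m(E)$. So $\operatorname{gr}(f)\le15$ if and only if (10) is solvable. For $k>15$, multiply $Z$ by a cube of $k-15$ further coordinates on which $A$ does not depend. ∎

### (III) OPEN CASES

We do not know whether rank at most $k$ is decidable for $1\le k\le5$. Nor do we know whether the rank can be approximated within some factor $c\ge2$. For cubics we have proved undecidability only of the exact question.

## 5. Applications

**I.** Although the least rank is out of reach, Proposition 2 gives a small rank for a class of problems in which the negative eigenspace moves.

THEOREM 4. *Let $f(x)=f_0(x)+y^TA(z)y+\langle b(z),y\rangle+c(z)$, where $z\in R^N$, $f_0$ is convex, $A$ is symmetric, and $A,b,c$ are of class $C^2$. If $A(z)$ has at most $q$ nonpositive eigenvalues for every $x\in G$, then $\operatorname{gr}(f)\le2N+q+1$, whatever the dimension of $y$.*

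*Proof.* By compactness there is $\mu>0$ such that at most $q$ eigenvalues of $A(z)$ are below $2\mu$. Let $V(z)$ be spanned by the eigenvectors with eigenvalue below $\mu$. Near a given $z^0$, it lies in a $C^2$ family of subspaces of dimension at most $q$. To obtain this family, take the spectral subspace below a number in $(\mu,2\mu)$ that is not an eigenvalue of $A(z^0)$.

So the unit vectors of all the $V(z)$ lie in finitely many $C^2$ images of manifolds of dimension at most $N+q-1$. By Sard's theorem, almost every $(N+q)\times d$ matrix $R$ annihilates none of them. Put $B(z)=R\,(\mu I-A(z))_+$, where the subscript denotes the positive part of a symmetric matrix. This is continuous, with kernel $V(z)^\perp$, on which $A(z)$ is positive definite. Apply Proposition 2. ∎

Tuy's algorithm [1] thus applies to these problems in a dimension independent of the number of variables $y$.

EXAMPLE 4. In (2) we have $A(z)=\frac12I-v(z)v(z)^T$. The row $B=v^T$ is admissible, and $A$ has the eigenvalue $-1/2$ somewhere. So $\operatorname{gr}(f)=3$ by Theorem 1.

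Now suppose that $f$ is a convex function plus a function of $l$ linear forms. Then every $A(z)$ is positive semidefinite on one subspace $W$ of dimension at least $d-l$. Thus $\eta_i^2\le|\eta|^2/2$ for all $\eta\in W$ and all $i$. The orthogonal projection onto $W$ has diagonal entries at most $1/2$, so $\dim W\le d/2$ and $l\ge d/2$.

**II.** The dependence on $N$ in Theorem 4 cannot be removed. In fact, the inertia of the full Hessian gives no upper bound on the rank.

THEOREM 5. *For every $d\ge2$ there are a cubic polynomial on a polytope in $d(d+3)/2$ variables, and a polynomial on a cube in $3d-2$ variables, each with the following properties:*

(a) *the Hessian has at most one negative eigenvalue at every feasible point;*

(b) *every feasible point has a convex neighbourhood in $G$ on which the rank is at most 2;*

(c) *the rank on $G$ is at least $d$.*

*Proof.* We find a polytope $Z$, a symmetric polynomial matrix $A(z)$ whose second smallest eigenvalue is positive on $Z$, and a continuous map $j:S^{d-1}\to\operatorname{int}Z$ such that
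$$j(-\eta)=j(\eta),\qquad\eta^TA(j(\eta))\eta<0 .$$

For the cubic, let $Z$ be a polytope of symmetric matrices that contains the Frobenius unit ball in its interior and lies in the ball of radius $1.1$. Take $A(z)=\frac45I-z$ and $j(\eta)=\eta\eta^T$. The second largest eigenvalue of $z$ is at most $1.1/\sqrt2<4/5$, as required.

For the second example, use Whitney's theorem to embed the real projective space of dimension $d-1$ smoothly in the interior of a cube $Z\subset R^{2d-2}$. This defines $j$. Let $r$ be the retraction of a tubular neighbourhood, and let $\chi$ be a cutoff function supported there and equal to 1 on the projective space. Put $P(j(\eta))=\eta\eta^T$. Take a symmetric polynomial matrix $A$ within $1/2$ of $I-2\chi\cdot(P\circ r)$.

In both cases let $f=\kappa|z|^2+y^TA(z)y$ on $Z\times[-1,1]^d$. For large $\kappa$, the Hessian at each point is positive definite on the hyperplane spanned by the $z$-space and the top $d-1$ eigenvectors of $A(z)$. This proves (a). The same hyperplane serves at nearby points, so Proposition 2 with $N=0$ and $m=1$ proves (b).

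Finally, the pairs $\big((j(\eta),0),(0,\eta)\big)$ form a compact set of descent pairs. If $\operatorname{gr}(f)\le k$, Proposition 1 gives a continuous odd map
$$S^{d-1}\to R^k\setminus\{0\},\qquad\eta\mapsto J(j(\eta),0)\,(0,\eta).$$
By the Borsuk–Ulam theorem, $k\ge d$. ∎

## Appendix

The appendix of [1] proves Thach's theorem that every closed set is a projection of a difference of two convex sets. The following observation shows that, if arbitrary convex sets in more variables are admitted, rank ceases to distinguish between problems.

PROPOSITION 7. *Let $f$ be continuous on a nonempty compact set $G\subset R^n$. There is a compact convex set $\hat G\subset R^{n+2}$ such that the rank 2 problem $\min\{\beta-\alpha^2:(x,\alpha,\beta)\in\hat G\}$ has the same optimal value as* (1), *and its optimal set projects onto that of* (1).

*Proof.* By the Alexandroff–Hausdorff theorem there is a continuous map $c$ of the Cantor set onto $G$. Let $\hat G$ be the convex hull of the points
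$$\big(c(\alpha),\ \alpha,\ \alpha^2+f(c(\alpha))\big),$$
with $\alpha$ in the Cantor set. At a convex combination of such points, $\beta-\alpha^2$ equals the mean of the values $f(c(\alpha_i))$ plus the variance of the $\alpha_i$. This is at least $\min f$. Equality holds exactly when the $\alpha_i$ of positive weight coincide and $c(\alpha_i)$ minimizes $f$. ∎
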